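# How Well Must an Adversary Know a Sparse Mean? A Sharp Threshold via Sequential Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse Gaussian mean in $\mathbb R^d$ from $N$ samples, of which an $\varepsilon$-fraction is corrupted. Efficient estimators are believed to need about $k^2$ samples. In the known hard instances the outliers cancel the mean, so we ask how accurately the adversary has to know it. We find the critical accuracy, including its constant: it is $\sigma^*=\sqrt{2\ln(d/(\varepsilon^2N))/N}$ per nonzero entry.

Suppose the entries receive uniform perturbations that the adversary does not see. If their half-width is slightly above $\sigma^*$, then $O(k\log d/\varepsilon^2)$ samples give error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in time $O(Nd)+\mathrm{poly}(N)$. If it is slightly below, the $k^2$ barrier persists for low-degree tests and, for small $k$, by a reduction from the worst case. For Gaussian perturbations we give matching upper and lower bounds on the exponent of the error.

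## 1 Introduction

### 1.1 Background

In robust sparse mean estimation, $N$ samples are drawn from $\mathcal N(\mu,I)$, where $\mu\in\mathbb R^d$ has at most $k$ nonzero entries. An adversary replaces $\varepsilon N$ of them, and we must approximate $\mu$ in $\ell_2$-norm. With unlimited time, $O(k\log d/\varepsilon^2)$ samples give error $O(\varepsilon)$. Polynomial-time estimators use about $k^2\log d/\varepsilon^2$ samples for error $\widetilde O(\varepsilon)$ [BDLS17, DKK+19], and there is good evidence that they must [DKS17, BB20].

Two observations of Diakonikolas, Karmalkar, Kane, Price and Stewart [DKK+19] invite a closer look at this barrier. First, the sample sizes in their experiments are consistent with nearly linear growth in $k$. Second, their sparse PCA algorithm uses the fact that outliers cannot conceal a direction of large variance. It can therefore examine the largest empirical entries, and either confirm them or remove outliers.

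This strategy fails for the mean, because outliers placed around $-(1-\varepsilon)\mu/\varepsilon$ cancel it. Such cancellation underlies the known lower bounds. But an adversary can only cancel a vector that it knows, and we ask *how accurately it needs to know it*. In the following model, the adversary knows everything except a small perturbation of the nonzero entries.

**Definition 1.1.** Let $\nu$ be a distribution on $\mathbb R$. A *$\nu$-smoothed $\varepsilon$-corrupted* sample is generated as follows.

1. The adversary chooses $S\subseteq[d]$ with $|S|\le k$, and a vector $\mu^0$ supported in $S$.
2. It examines $N$ samples from $\mathcal N(\mu^0,I)$ and replaces at most $\varepsilon N$ of them by arbitrary points. It may *pin* any of the new points.
3. A vector $\xi$, with independent entries from $\nu$ on $S$ and zeros elsewhere, is added to every unpinned point.

The goal is to estimate $\mu=\mu^0+\xi$.

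The inliers are thus samples from $\mathcal N(\mu,I)$. A pinned outlier sits at a chosen location, while an unpinned outlier is an inlier displaced by a chosen vector. Taking $\xi=0$ gives the usual model.

### 1.2 Our Results and Techniques

Fix $\gamma\in(0,1)$. Throughout, $\varepsilon$ is sufficiently small and $d$ is sufficiently large in terms of $\gamma$, and

$$k\ln d\le\varepsilon^2N\le d^{1-\gamma},\qquad \Lambda=\frac d{\varepsilon^2N},\qquad \sigma^*=\sqrt{\frac{2\ln\Lambda}N}.\tag{1}$$

The upper limit on $N$ keeps us away from the regime where dense estimators already work.

**Theorem 1.2 (Estimation).** *There is an algorithm with running time $O(Nd)+\mathrm{poly}(N)$ whose output $\widehat\mu$ on a $\nu$-smoothed $\varepsilon$-corrupted sample satisfies the following with probability at least $0.9$.*

*(a) If $\nu$ is uniform on $[-\sigma,\sigma]$ with $\sigma\ge(1+\gamma)\sigma^*$, then $\|\widehat\mu-\mu\|_2=O_\gamma(\varepsilon\sqrt{\log(1/\varepsilon)})$.*

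*(b) If $\nu=\mathcal N(0,1/(\alpha N))$ and $\varepsilon^2N\ge k\log_2^2(2k)\ln d$, then $\|\widehat\mu-\mu\|_2=O_\gamma(\varepsilon\sqrt{\log(1/\varepsilon)}\,\Lambda^{(1+\gamma)\alpha/2})$.*

Part (a) keeps the error of [DKK+19], while improving $k^2$ to $k$ in the sample size and $d^2$ to $d$ in the running time. The perturbation it needs has norm $O(\sqrt{k\log d/N})$, the order of the estimation error on clean data. Each entry moves by only $O(\varepsilon/\sqrt k)$, whereas the outliers can bias all $d$ coordinate-wise medians by $\Omega(\varepsilon)$.

The perturbation can also represent the uncertainty of an adversary who has seen only part of the data.

**Corollary 1.3 (Limited Inspection).** *Let the entries of $\mu$ on $S$ be independent Gaussians with variance $\sigma^2$ and arbitrary means. Suppose the adversary knows this distribution and sees the first $m$ samples, and then overwrites or displaces any $\varepsilon N$ samples. If $m+\sigma^{-2}\le N/\ln d$, the conclusion of Theorem 1.2(a) holds.*

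For low-degree tests, both the threshold in (a) and the exponent $\alpha/2$ in (b) are optimal.

**Theorem 1.4 (Low-Degree Lower Bound).** *Fix $\varepsilon$, and let $d\to\infty$ with $\varepsilon^2N\ge k\ln^2d$. Consider either of the following cases:*

- *$\nu$ is uniform on $[-(1-\gamma)\sigma^*,(1-\gamma)\sigma^*]$, and $\beta=\gamma/4$;*
- *$\nu=\mathcal N(0,1/(\alpha N))$ for a fixed $\alpha\in(0,1/2]$, and $\beta=\alpha/2$.*

*Let $1\le D\le\varepsilon^2N$, and suppose that*

$$\rho:=\frac1{\ln d}\min\Big\{\Lambda^\beta,\ \Big(\frac{k^2}{\varepsilon^2ND}\Big)^{1/4}\Big\}\ge1.$$

*There are input distributions $H_0,H_1$, each within total variation distance $o(1)$ of a $\nu$-smoothed $\varepsilon$-corrupted sample, with the following properties. With probability $1-o(1)$, $\|\mu\|_2=o(\varepsilon)$ under $H_0$ and $\|\mu\|_2\ge\varepsilon\rho/3$ under $H_1$. Yet every degree-$D$ polynomial $f$ of the data satisfies*

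$$|\mathbf E_{H_1}f-\mathbf E_{H_0}f|\le o(1)\sqrt{\mathbf{Var}_{H_0}f},$$

*even if its coefficients depend arbitrarily on the sample mean.*

An estimator with error $\varepsilon\rho/10$ would distinguish $H_0$ from $H_1$. When $k$ is a power of $d$ and $N\le k^{2-\Omega(1)}$, the error therefore jumps from $\widetilde O(\varepsilon)$ to $\varepsilon d^{\Omega(1)}$ as $\sigma$ falls through $\sigma^*$, according to the low-degree prediction. The second term in the minimum is the worst-case tradeoff of [BB20].

For small $k$, we also give a reduction that applies to all algorithms.

**Theorem 1.5 (Reduction from the Worst Case).** *Let $\nu$ be uniform on $[-\sigma,\sigma]$ with $\sigma\le(1-\gamma)\sigma^*$, and let $d_0\le d^{\gamma^2/4}$. Suppose an algorithm has error at most $r$ with probability $p$ on all $\nu$-smoothed instances in $\mathbb R^d$. With $O(Nd)$ additional time, it achieves error $r+\sigma\sqrt k$ with probability $p-o(1)$ on all unsmoothed instances in $\mathbb R^{d_0}$ with the same $N,k,\varepsilon$.*

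Our main tool, Lemma 4.6, involves neither sparsity nor smoothing. It says that filtering on a random $q$-fraction of the coordinates controls the bias on *all* coordinates, at the cost of a factor $1/\sqrt q$.

### 1.3 Related Work

Filtering was introduced in [DKK+16], and our subroutine is a standard randomized form of it [DK23]. Later work on sparse means gave non-convex formulations [CDG+22] and optimal error under Huber contamination [DKK+24]. Pensia [Pen24] reduced the dependence of the running time on $d$ to nearly $d^{1.62}$, and Iakovidis and Pensia [IP26] gave quadratic and subquadratic algorithms for wider classes of distributions. These algorithms handle the worst case and use at least $k^2$ samples.

The closest result is by Ma, Chen, He, Fattahi and Hu [MCH+23]. They obtain $\widetilde O(k)$ samples and nearly linear time when every nonzero entry has magnitude $\Omega(\sqrt\varepsilon)$, so that coordinate-wise estimates find the support. We make no such assumption, and our entries can be smaller than the coordinate-wise bias by a factor of order $\sqrt k$.

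Smoothed analysis is due to Spielman and Teng [ST04]. Kalai, Samorodnitsky and Teng [KST09] used it in learning theory to prevent the cancellation of low-order statistics. Filtering as coordinates arrive was studied in [KDXL24], and the dyadic argument in Lemma 4.8 follows that work. Spectral outlier removal on random sets of coordinates appears as a practical defense in [SH21]. The proof of Theorem 1.5 uses a familiar likelihood ratio calculation from sparse detection (see [DJ04]).

### 1.4 Paper Organization

Section 2 explains the algorithm, and Section 3 sets up notation. Section 4 proves the upper bounds and Section 5 the lower bounds. The concentration estimates are in Appendix A.

## 2 Algorithms

**Filtering on Part of the Support.** Suppose we had a small set of coordinates containing a random $q$-fraction of $S$. Outliers that cancel $\mu$ lie far out in its direction. Since they were chosen without knowing the random fraction, most of them also lie far out in the restriction of that direction. A spectral filter on the small set should therefore undo the cancellation on all of $S$. The difficulty is that the direction of the remaining bias depends on the random set. We handle this by averaging the surviving outliers over all choices of the set.

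**Finding Such a Set.** We read the coordinates one at a time, and *flag* a coordinate if its mean over the surviving points exceeds roughly $\sigma^*$ in magnitude. The surviving points depend only on earlier coordinates. A support coordinate thus escapes only if its fresh perturbation lands in a predetermined interval of length about $2\sigma^*$.

**Limiting False Flags.** The adversary may bias every coordinate, but we can afford to filter on only about $\varepsilon^2N$ of them. So each point keeps a running sum of its deviations, signed in the direction of the flags. For an inlier, this sum behaves like a random walk. For outliers that cause many false flags it drifts, and we delete them. Chance alone produces about $d\,e^{-N\tau^2/2}$ flags at threshold $\tau$. Equating this with $\varepsilon^2N$ gives $\tau=\sigma^*$.

**Verification.** After this pass, the outliers can no longer hide large parts of $\mu$, although they can still create spurious entries. We finish in the manner of the sparse PCA algorithm of [DKK+19], by filtering on the $k$ largest entries until they are confirmed.

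## 3 Preliminaries

**Basic Notation.** The index $j$ ranges over points and $i$ over coordinates. We write $v_P$ for $v$ with the entries outside $P$ set to zero, and $\|\cdot\|$ for the Euclidean norm. We ignore the rounding of $\varepsilon N$. For a large absolute constant $C$, set

$$L=\ln(1/\varepsilon),\qquad\delta=\varepsilon\sqrt L,\qquad B=4\sqrt L,\qquad K=\lceil L^{3/2}\varepsilon^2N/\ln d\rceil,$$

$$\Gamma=C\sqrt{KL},\qquad\tau=(1+\gamma/2)\sigma^*,\qquad\tau_1=2\sqrt{\ln d/N}.$$

By (1), for small $\varepsilon$,

$$k\le K,\qquad\sigma^*\le\tau_1,\qquad\sqrt k\,\tau_1\le2\varepsilon,\qquad K\tau_1^2\le\varepsilon,\qquad\sqrt K\sigma^*\ge\sqrt{2\gamma}\,L^{1/4}\delta.\tag{2}$$

**Clipping.** Let $\psi$ clip a number to $[-B,B]$, and let $h(t)=\mathbf E\,\psi(t+Z)$ for $Z\sim\mathcal N(0,1)$. Both functions are odd, nondecreasing and $1$-Lipschitz, and we apply them entrywise. Put $\eta=h(\mu)$. For $|t|\le3$, Gaussian integration by parts and Cauchy–Schwarz give

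$$h'(t)=\Pr[|t+Z|\le B]\ge1-\varepsilon,\qquad\mathbf{Var}\,\psi(t+Z)\ge h'(t)^2\ge1-2\varepsilon.\tag{3}$$

We call coordinate $i$ *moderate* if $|\mu_i|\le3$.

**Unpredictable Inputs.** One condition covers all our upper bounds. The $\sigma$-field $\mathcal F$ below represents what the adversary may know.

**Definition 3.1.** Let $\mu^0$ and $\xi$ be supported in $S$, where $|S|\le k$, and let $\mu=\mu^0+\xi$. Let $X_j=X_j^0+\theta_j\xi$ with $\theta_j\in\{0,1\}$. Suppose $X_j=\mu+Z_j$ for all $j$ outside a set $E$ of at most $\varepsilon N$ outliers, where $Z_1,\dots,Z_N$ are i.i.d. $\mathcal N(0,I)$ and independent of $\mu$. The input is *$(\gamma,q)$-unpredictable* if:

- $\mu^0$, $E$ and all $X_j^0,\theta_j$ are measurable with respect to a $\sigma$-field $\mathcal F$ that is independent of $\xi$;
- at most $\gamma N/10$ of the $\theta_j$ are zero;
- the entries of $\xi$ are independent, and $\Pr[\|\xi\|>1]\le0.01$;
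- for $i\in S$, every interval of length $2(1+\gamma)\sigma^*$ contains $\xi_i$ with probability at most $1-q$.

## 4 Robust Sparse Mean Estimation

The algorithm maintains a set $T$ of surviving points, and $\bar Y$ denotes the current mean of $\{Y_j:j\in T\}$.

> **Procedure Filter$(P)$**
>
> While the covariance of $\{(Y_j)_P:j\in T\}$ has top eigenvalue above $1+C\varepsilon L$:
> 1. Take a top unit eigenvector $v$, and give each $j\in T$ the score $(v\cdot(Y_j-\bar Y))^2$.
> 2. Among the $\varepsilon N$ points with the highest scores, choose one with probability proportional to its score, and delete it from $T$.

> **Algorithm 1: Sparse Mean Estimation via Sequential Filtering**
>
> 1. Set $Y_j=\psi(X_j)$ and $c_j=0$ for all $j$. Set $T=[N]$ and $R=\emptyset$.
> 2. For each $i\in[d]$, in uniformly random order, compute $a_i=\bar Y_i$. If $|a_i|>\tau$:
>    - *Flag* $i$ by adding it to $R$.
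>    - If also $|a_i|\le1/2$, *charge* $i$ by adding $\operatorname{sign}(a_i)(Y_{ji}-a_i)$ to $c_j$ for all $j\in T$.
>    - Delete from $T$ every $j$ with $|c_j|>\Gamma$, and run Filter$(R)$.
> 3. Let $Q$ index the $k$ entries of $\bar Y$ of largest magnitude, and run Filter$(Q)$. Repeat this step until the call deletes nothing.
> 4. Reset $T=[N]$ and $Y_j=X_j$. Run Filter$(Q)$ and return $\widehat\mu=\bar Y_Q$.
>
> Abort if $|T|$ drops below $(1-4\varepsilon)N$, or if a $(K+1)$-st coordinate is about to be flagged.

**Theorem 4.1.** *Suppose the input is $(\gamma,q)$-unpredictable and $\delta^2N\ge\kappa k\ln d$, where $\kappa=\min\{1/q,\log_2^2(2k)\}$. Then Algorithm 1 runs in time $O(Nd)+\mathrm{poly}(N)$, and $\|\widehat\mu-\mu\|=O(\delta/\sqrt q)$ with probability at least $0.9$.*

### 4.1 Good Samples and the Filter

Let $g_j=\psi(\mu+Z_j)-\eta$ for all $j\in[N]$, and let $\bar g$ be their average.

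**Definition 4.2.** The sample is *good* if the following hold, with an absolute constant $C_0$, for all $K$-sparse unit vectors $v$ and all $J\subseteq[N]$ with $|J|\le5\varepsilon N$.

(i) $\|\bar g\|_\infty\le\tau_1$, and $\|\bar g_P\|_1\le(1+\gamma/4)K\sigma^*$ whenever $|P|\le K$.

(ii) $\frac1N\sum_j(v\cdot g_j)^2\le1+\varepsilon L$. This average is at least $1-\varepsilon L$ if $v$ is supported on moderate coordinates.

(iii) $\frac1N\sum_{j\in J}(v\cdot g_j)^2\le C_0\varepsilon L$.

(iv) For all distinct $i_1,\dots,i_n$ with $n\le K$, and all signs $s_1,\dots,s_n$,
$$\frac1N\sum_{j\in J}\max_{t\le n}\Big(\sum_{l\le t}s_lg_{j,i_l}\Big)^2\le C_0K\varepsilon L.$$

(v) For each $i$, at most $\varepsilon N$ indices $j$ have $|Z_{ji}|>B-5$.

We also require (i)–(iii) with $Z_j$ in place of $g_j$, counting every coordinate as moderate.

**Lemma 4.3.** *For every $\mu$, the sample is good with probability at least $0.99$.*

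The proof is in Appendix A. The next lemma is the usual analysis of the filter.

**Lemma 4.4.** *Suppose the sample is good and $|T|\ge(1-4\varepsilon)N$. Let $v$ be a $K$-sparse unit vector, and put $z_j=v\cdot(Y_j-\eta)$ and $M=\frac1N\sum_{j\in T\cap E}z_j^2$.*

*(a) $|v\cdot(\bar Y-\eta)|=O(\|v\|_1\tau_1+\delta+\sqrt{\varepsilon M})$.*

*(b) If $v$ is supported on moderate coordinates and the variance of $z_j$ over $T$ is at most $1+C\varepsilon L$, then $M=O(\varepsilon L)$.*

*(c) If that variance exceeds $1+C\varepsilon L$, a deletion using $v$ removes an outlier with probability at least $0.9$.*

*The same holds in Step 4, with $\mu$ in place of $\eta$ and all coordinates counted as moderate.*

*Proof.* The complement of $T\setminus E$ has at most $5\varepsilon N$ elements. By (i), (iii) and Cauchy–Schwarz,

$$\Big|\frac1N\sum_{j\in T\setminus E}v\cdot g_j\Big|\le\|v\|_1\tau_1+O(\delta).\tag{4}$$

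The outliers contribute at most $\sqrt{\varepsilon M}$, which proves (a). By (2), the mean $\bar z$ over $T$ then satisfies $\bar z^2=O(\varepsilon+\varepsilon M)$.

The variance equals $\frac1{|T|}\sum_Tz_j^2-\bar z^2$. By (ii), it is at most $1+O(\varepsilon L)+2M$. For $v$ on moderate coordinates, (ii) and (iii) show that it is at least $1-O(\varepsilon L)+M/2$. This proves (b).

These implicit constants do not depend on $C$, so in case (c) we have $M\ge C\varepsilon L/4$. The outliers then have total score at least $N(M/2-\varepsilon\bar z^2)\ge NM/3$, and hence so do the top $\varepsilon N$ points. By (iii), the inliers among the top points have total score at most $2N(C_0\varepsilon L+\varepsilon\bar z^2)\le NM/30$. ∎

Let $\mathcal G$ be the event that the sample is good, that $\|\xi\|\le1$, and that Filter makes fewer than $2\varepsilon N$ deletions in Steps 2–3 and fewer than $2\varepsilon N$ in Step 4. There are at most $\varepsilon N$ outliers. So, on a good sample, Lemma 4.4(c) and a Chernoff bound show that the last requirement fails with probability $e^{-\Omega(\varepsilon N)}$. Thus $\Pr[\mathcal G]\ge0.97$.

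On $\mathcal G$, throughout Steps 2–3 and before any abort, $|\bar Y_i-\eta_i|\le\tau_1+O(\varepsilon B)\le0.1$. Flagged coordinates outside $S$ are therefore charged. Moreover, by (3),

$$|\bar Y_i|\le1/2\quad\Longrightarrow\quad|\mu_i|\le1\ \text{ and }\ |\mu_i|\le2|\eta_i|.\tag{5}$$

### 4.2 The Running Sums

Let $i_1,i_2,\dots$ be the charged coordinates, and let $s_l=\operatorname{sign}(a_{i_l})$. Define the accumulated error $e_t=\sum_{l\le t}s_l(a_{i_l}-\eta_{i_l})$.

**Lemma 4.5.** *On $\mathcal G$, we have $|e_t|\le(1+\gamma/3)K\sigma^*+O(\delta\sqrt K)$ for every $t$, and $|T|$ never drops below $(1-4\varepsilon)N$.*

*Proof.* Put $W_j(t)=\sum_{l\le t}s_lg_{j,i_l}$. Consider the moment just after the $t$-th charge, and let $J$ be the complement of $T\setminus E$. The algorithm has not aborted, so $|J|\le5\varepsilon N$.

Each charge has total zero, so $\sum_{j\in[N]}c_j=0$. Deleted points are not updated, so $|c_j|\le\Gamma+2B\le2\Gamma$ for all $j$. For $j\notin J$ we have $c_j=W_j(t)-e_t$. Summing gives

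$$(N-|J|)\,e_t=N\sum_{l\le t}s_l\bar g_{i_l}-\sum_{j\in J}W_j(t)+\sum_{j\in J}c_j.$$

By (i), the first term has magnitude at most $N(1+\gamma/4)K\sigma^*$. The second is $O(N\delta\sqrt K)$ by (iv) and Cauchy–Schwarz. The third is at most $10\varepsilon N\Gamma=O(N\delta\sqrt K)$. This proves the bound on $e_t$.

By (2), it follows that $|e_t|\le\Gamma/2$. An inlier deleted for its running sum thus has $\max_t|W_j(t)|>\Gamma/2$. By (iv), there are fewer than $\varepsilon N$ such inliers once $C^2>4C_0$. Adding the outliers and the deletions made by Filter gives at most $4\varepsilon N$ deletions. ∎

### 4.3 Filtering on Random Coordinates

Consider fixed vectors $x_j\in\mathbb R^U$ for $j\in E$, where $|E|\le\varepsilon N$, and a number $\lambda>0$. For $P\subseteq U$, call $J\subseteq E$ *$P$-bounded* if

$$\frac1N\sum_{j\in J}(v\cdot x_j)^2\le\lambda\|v\|^2\quad\text{for all }v\text{ supported in }P.$$

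This property is preserved when $J$ or $P$ shrinks. Put $u(J)=\frac1N\sum_{j\in J}x_j$, and let $F(P)$ be the maximum of $\|u(J)\|$ over $P$-bounded sets $J$. This norm is taken over all of $U$.

**Lemma 4.6.** *Suppose $\frac1N\sum_{j\in E}x_{ji}^2\le\lambda$ for every $i\in U$. Let $P$ be a random subset of $U$ that contains each element with probability $p$ and each pair with probability $p_2\le p^2$. Then $\mathbf E\,F(P)^2\le4\varepsilon\lambda/p$.*

*Proof.* Let $J(P)$ attain the maximum, and put $w_j=\Pr[j\in J(P)]$. We first show that these averaged weights are bounded in *every* direction.

Fix $v\in\mathbb R^U$, and write

$$p\,(v\cdot x_j)=v_P\cdot x_j-\zeta_j,\qquad\zeta_j=\sum_i(\mathbf 1_{i\in P}-p)\,v_ix_{ji}.$$

The indicators have covariance $(p-p_2)I+(p_2-p^2)\mathbf 1\mathbf 1^T\preceq pI$, so $\mathbf E\zeta_j^2\le p\sum_iv_i^2x_{ji}^2$. Since $J(P)$ is $P$-bounded and $\mathbf E\|v_P\|^2=p\|v\|^2$,

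$$\frac{p^2}N\sum_jw_j(v\cdot x_j)^2\le2\,\mathbf E\,\frac1N\sum_{j\in J(P)}(v_P\cdot x_j)^2+\frac2N\sum_{j\in E}\mathbf E\zeta_j^2\le4p\lambda\|v\|^2.\tag{6}$$

Now let $u=u(J(P))$. Two applications of Cauchy–Schwarz give

$$\mathbf E\|u\|^2=\frac1N\sum_j\mathbf E\big[\mathbf 1_{j\in J(P)}\,u\cdot x_j\big]\le\frac1N\sum_j\sqrt{w_j\,\mathbf E(u\cdot x_j)^2}\le\Big(\varepsilon\,\mathbf E\,\frac1N\sum_jw_j(u\cdot x_j)^2\Big)^{1/2}.$$

Inequality (6) holds for every $v$, so it applies to each value of $u$. The right side is therefore at most $(4\varepsilon\lambda\,\mathbf E\|u\|^2/p)^{1/2}$. Rearranging proves the lemma. ∎

We apply the lemma conditionally on $\mathcal F$, with

$$U=\{i\in S:|\mu^0_i|\le2\},\qquad x_j=\big(\psi(X_j^0)-h(\mu^0)\big)_U.$$

These do not depend on $\xi$. For $i\in U$ and $j\in E$,

$$|x_{ji}|\le2B,\qquad|Y_{ji}-\eta_i-x_{ji}|\le2|\xi_i|.\tag{7}$$

On $\mathcal G$, all coordinates in $U$ are moderate, and $U$ contains every $i\in S$ with $|\mu_i|\le1$. Let $\lambda$ be a large constant multiple of $\varepsilon L$. Then the hypothesis of Lemma 4.6 holds by (7). Lemma 4.4(b), (7) and $\|\xi\|\le1$ also give the following invariant.

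$(\ast)$ *On $\mathcal G$, the set $T\cap E$ is $(R\cap U)$-bounded whenever a coordinate is read in Step 2, and throughout Step 3.*

### 4.4 The Flagged Coordinates

Let $r=|U|$, and let $\pi_1,\dots,\pi_r$ be the elements of $U$ in the order in which they are read.

**Lemma 4.7.** *There are bits $b_1,\dots,b_r$ which, given $\mathcal F$, are i.i.d. Bernoulli$(q)$ and independent of $\pi$, with the following property. On $\mathcal G$, if $b_t=1$, then $\pi_t$ is flagged unless the algorithm has aborted by that step.*

*Proof.* We construct the bits in order. Let $\mathcal H_t$ be generated by $\mathcal F$, the coins of Filter, the positions of the coordinates outside $U$, the pairs $(\pi_l,b_l)$ for $l\le t$, and all $\xi_i$ with $i\notin\{\pi_{t+1},\dots,\pi_r\}$.

Column $i$ of the input depends only on $\mathcal F$ and $\xi_i$. Hence $\mathcal H_t$ determines the state of the algorithm just before it reads $\pi_{t+1}$. Given $\mathcal H_t$, the coordinate $i=\pi_{t+1}$ is uniform among the $r-t$ remaining ones, and $\xi_i$ has its original distribution.

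Call this step *exceptional* if the algorithm has already aborted, or if more than $2\varepsilon N$ indices $j$ have $|X^0_{ji}|>B-1$. This is determined by $\mathcal H_t$ and $i$. On $\mathcal G$, the second alternative is impossible by (v), since inliers satisfy $|X^0_{ji}|\le|Z_{ji}|+4$.

In a step that is not exceptional, consider

$$a_i=\frac1{|T|}\sum_{j\in T}\psi(X^0_{ji}+\theta_j\xi_i)$$

as a function of $\xi_i\in[-1,1]$. Every summand is nondecreasing, and at least $(1-6\varepsilon-\gamma/10)N$ of them have slope one. So $a_i$ has slope at least $1-\gamma/5$. The values $\xi_i\in[-1,1]$ with $|a_i|\le\tau$ therefore lie in an interval of length $2\tau/(1-\gamma/5)\le2(1+\gamma)\sigma^*$.

Call the step *successful* if it is exceptional, or $|\xi_i|>1$, or $|a_i|>\tau$. Given $\mathcal H_t$ and $i$, this has some probability $q'\ge q$. Set $b_{t+1}=1$ if the step is successful and a fresh coin of bias $q/q'$ lands heads. Then $b_{t+1}$ is Bernoulli$(q)$ given $\mathcal H_t$ and $\pi_{t+1}$, and the joint law follows by induction. ∎

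Put $P_t=\{\pi_l:l\le t,\ b_l=1\}$. For $t\ge1$, this set satisfies the hypothesis of Lemma 4.6 with $p=qt/r$. Thus

$$\mathbf E[F(P_t)\mid\mathcal F]=O\big(\delta\sqrt{r/(qt)}\big).\tag{8}$$

Errors on support coordinates could offset false flags in the sum $e_t$. The next lemma limits this effect.

**Lemma 4.8.** *On $\mathcal G$, outside an event of probability $0.01$,*
$$\sum_{i\in S\text{ charged}}|a_i-\eta_i|=O(\delta\sqrt K).$$

*Proof.* By (5), these coordinates lie in $U$. Let $T_i$ be the set $T$ when $i$ is read. By (7),

$$\tfrac12|a_i-\eta_i|\le\Big|\frac1N\sum_{j\in T_i\setminus E}g_{ji}\Big|+|u(T_i\cap E)_i|+2\varepsilon|\xi_i|.$$

The last terms sum to at most $2\varepsilon\sqrt k$.

For the first terms, replace the absolute values by signs and sum over $i$. If every sum ran over all $j\in[N]$, the total would be at most $k\tau_1=O(\varepsilon\sqrt k)$. The sets $T_i$ decrease with time, so each point is missing from a suffix of the sequence of coordinates, and at most $5\varepsilon N$ points are ever missing. A suffix sum is at most twice the largest prefix sum in magnitude. By (iv), the missing terms contribute $O(\delta\sqrt K)$.

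Since $\kappa k\le K$, it remains to bound the sum of the middle terms by $O(\delta\sqrt{\kappa k})$. We treat the two possible values of $\kappa$ separately.

*The case $\kappa=1/q$.* Let $J_t$ be $T\cap E$ when $\pi_{t+1}$ is read. Replace it by $\emptyset$ if the algorithm has aborted or if it is not $P_t$-bounded. On $\mathcal G$, the latter cannot occur before an abort, by $(\ast)$ and Lemma 4.7. The set $J_t$ is determined by $\mathcal H_t$, while $\pi_{t+1}$ is uniform among $r-t$ coordinates. Hence

$$\mathbf E\big[\,|u(J_t)_{\pi_{t+1}}|\ \big|\ \mathcal H_t\big]\le F(P_t)/\sqrt{r-t}.$$

The term $t=0$ is at most $2\varepsilon B$ by (7). By (8), the expected total given $\mathcal F$ is at most

$$2\varepsilon B+O\big(\delta\sqrt{r/q}\big)\sum_{t=1}^{r-1}\frac1{\sqrt{t(r-t)}}=O\big(\delta\sqrt{k/q}\big).$$

Markov's inequality completes this case.

*The case $\kappa=\log_2^2(2k)$.* Number the charged support coordinates $1,2,\dots$ in order. For suitable signs $s'_l$, the sum equals $\frac1N\sum_{j\in E}\sum_{l\le n_j}s'_lx_{jl}$, where $n_j$ counts those read while $j\in T$. Drop the last term for each $j$, at a total cost of $2\varepsilon B$. Split $\{1,\dots,n_j-1\}$ into dyadic intervals, at most one of each length.

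Let $E_I$ be the set of outliers that use the interval $I$. They were all present when coordinate $1+\max I$ was read, so $E_I$ is $I$-bounded by $(\ast)$. The interval $I$ therefore contributes at most $\sqrt{\lambda|I||E_I|/N}$. For a fixed length, the intervals are disjoint and so are the sets $E_I$. By Cauchy–Schwarz, each length contributes at most $\sqrt{\varepsilon\lambda k}=O(\delta\sqrt k)$. There are at most $\log_2(2k)$ lengths. ∎

### 4.5 Proof of Theorem 4.1

By (8) and Markov's inequality, $F(P_r)=O(\delta/\sqrt q)$ with probability at least $0.99$. Assume this bound, the event $\mathcal G$, and the conclusion of Lemma 4.8. Together they have probability at least $0.95$.

**The algorithm does not abort.** By Lemma 4.5, it suffices to show that fewer than $K$ coordinates are flagged. Otherwise, stop after processing the $K$-th flag. At least $K-k$ flagged coordinates lie outside $S$. Each of them is charged and adds more than $\tau$ to the accumulated error. Lemmas 4.5 and 4.8 give

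$$(K-k)\tau\le(1+\gamma/3)K\sigma^*+O(\delta\sqrt K).$$

Since $k\tau=O(\delta\sqrt K)$, this implies $\gamma\sqrt K\sigma^*=O(\delta)$. For small $\varepsilon$, that contradicts the last inequality in (2).

**The set $Q$ captures $\mu$.** Consider the end of Step 3, and let $H=S\setminus Q$. The coordinates in $Q\setminus S$ are moderate and have $\eta_i=0$. Lemma 4.4(a),(b) therefore gives $\|\bar Y_{Q\setminus S}\|=O(\delta)$. Since $|H|\le|Q\setminus S|$ and $Q$ indexes the largest entries, also $\|\bar Y_H\|=O(\delta)$.

By (5), it follows that $H\subseteq U$ and $\|\mu_H\|\le2\|\eta_H\|$. By $(\ast)$ and Lemma 4.7, the set $T\cap E$ is $P_r$-bounded. Now (4) and (7) yield

$$\|(\bar Y-\eta)_H\|\le O(\delta)+2F(P_r)+4\varepsilon\|\xi\|=O(\delta/\sqrt q).$$

Hence $\|\mu_H\|=O(\delta/\sqrt q)$. In Step 4, Lemma 4.4(a),(b) gives $\|\widehat\mu-\mu_Q\|=O(\delta)$. Adding the two bounds proves the error guarantee.

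**Running time.** Outside Filter, each coordinate costs $O(N)$ in Step 2. In Step 3, the initial mean costs $O(Nd)$, and each deletion or new choice of $Q$ costs $O(d)$. There are $O(N)$ of these. Filter computes $O(N)$ top eigenvectors in total, each on at most $K\le N$ coordinates. Additive accuracy $\varepsilon$ in the Rayleigh quotient suffices for Lemma 4.4. ∎

### 4.6 Proofs of Theorem 1.2 and Corollary 1.3

We apply Theorem 4.1 with $\gamma'=\gamma/7$ in place of $\gamma$. If $\xi$ is a sum of two independent vectors, we may reveal one of them to $\mathcal F$ and absorb it into $\mu^0$ and the points $X_j^0$.

*Theorem 1.2(a).* Split $[-\sigma,\sigma]$ into equal intervals of half-length between $(1+\gamma)\sigma^*$ and $2(1+\gamma)\sigma^*$. Reveal the midpoint of the interval containing each $\xi_i$. The remainder has norm at most $4\sigma^*\sqrt k\le1$. We may take $q=\gamma/4$, since $1-(1+\gamma')/(1+\gamma)\ge\gamma/4$. As $\kappa\le4/\gamma\le L$, the sample size condition follows from (1).

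*Theorem 1.2(b).* By revealing an independent Gaussian summand, we may assume $\alpha\ge1/\ln d$. This changes the claimed bound by at most a constant factor. Then $\mathbf E\|\xi\|^2\le\varepsilon^2$, and we may take

$$q=\Pr\big[|Z|>(1+\gamma')\sqrt{2\alpha\ln\Lambda}\big]=\Omega_\gamma\big(\Lambda^{-(1+\gamma')^3\alpha}\big).$$

The claim follows because $(1+\gamma')^3\le1+\gamma$.

*Corollary 1.3.* Let $\mathcal F$ be generated by the adversary's coins, the $m$ inspected samples, and the noise vectors $Z_j$ of the other samples. Given $\mathcal F$, the entries of $\mu$ on $S$ are independent Gaussians of variance $1/(m+\sigma^{-2})\ge\ln d/N$. Reveal a Gaussian summand to make this variance exactly $\ln d/N$, and let $\mu^0$ be the conditional mean.

Take $\theta_j=0$ for inspected or overwritten points, and $\theta_j=1$ otherwise. At most $m+\varepsilon N\le\gamma'N/10$ of the $\theta_j$ vanish. The input is then $(\gamma',q)$-unpredictable with the constant $q=\Pr[|Z|>2\sqrt2]$, and $\kappa\le L$ for small $\varepsilon$. ∎

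## 5 Lower Bounds

In this section, a sample is an $N\times d$ matrix whose rows are the points. Neither construction pins any outlier.

### 5.1 Proof of Theorem 1.4

We use two known facts.

**Fact 5.1** ([Mar86]). *Let $P$ be a distribution on $n$-tuples, and let $Q$ be a product distribution. There is a coupling of $P$ and $Q$ in which the expected number of differing entries is at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$.*

**Fact 5.2** ([KWB19]). *Let $G$ be a standard Gaussian in a Euclidean space, and let $A,A'$ be i.i.d. bounded random vectors independent of $G$. Every degree-$D$ polynomial $f$ satisfies*
$$\big(\mathbf Ef(A+G)-\mathbf Ef(G)\big)^2\le\mathbf{Var}f(G)\cdot\sum_{\ell=1}^D\frac{\mathbf E\langle A,A'\rangle^\ell}{\ell!}.$$

The adversary will cancel $\mu^0$, so that the sample mean on $S$ equals $\xi$. Entries of $\xi$ below $\sigma^*$ are lost among the coordinates outside $S$. To hide the larger entries, it creates decoys.

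**The distributions.** Let $q=\nu(\{|t|>\sigma^*\})$. Put $M=\varepsilon^2N/\ln^2d$ in the Gaussian case, and $M=0$ in the uniform case. Each coordinate $i$ independently receives a type and a value $z_i$:

- With probability $k/(2d)$, it belongs to $S$, and $z_i\sim\nu$.
- With probability $M/d$, it is a decoy, and $z_i$ is drawn from $\nu$ conditioned on $|z_i|>\sigma^*$.
- Otherwise, $z_i\sim\mathcal N(0,1/N)$.

Let $v$ have independent uniform entries $\pm1/\sqrt k$ on $S$ and zeros elsewhere. Let $J\subseteq[N]$ be a uniform set of size $\varepsilon N/2$, and put $y=a(\mathbf 1-(2/\varepsilon)\mathbf 1_J)$. Its entries sum to zero. Let $G$ be a standard Gaussian matrix with its column means subtracted. The data are

$$X=\mathbf 1z^T+yv^T+G,$$

with $a=0$ under $H_0$ and $a=\varepsilon\rho$ under $H_1$. The sample mean is $z$, which has the same law under both hypotheses.

**An adversary can produce them.** Take $\mu^0=av$ and $\xi=z_S$. Since $\rho\ge1$ forces $k\to\infty$, with probability $1-o(1)$ we have $k/4\le|S|\le k$ and $\|\xi\|=o(\varepsilon)$. This gives the claims about $\|\mu\|$.

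Condition on the types, on $v$, and on the decoy values. Put $z'=z-\xi$ and $Z'=G+\mathbf 1z'^T$. The columns of $Z'$ are independent, and those of the third type are exactly standard Gaussian. For any other column, the first $N-1$ entries have law $\mathcal N(z'_i\mathbf 1,\,I-\mathbf 1\mathbf 1^T/N)$. Its divergence from the standard Gaussian is at most $(Nz_i'^2+\ln N)/2$. The expected total divergence is therefore

$$O((k+M)\ln d)=O(\varepsilon^2N/\ln d).$$

Apply Fact 5.1 to the first $N-1$ rows. It couples $Z'$ with a standard Gaussian matrix $Z$ so that, with probability $1-o(1)$, they differ in at most $\varepsilon N/2$ rows.

Given clean samples $av+Z_j$, the adversary draws $Z'$ from this coupling and replaces row $j$ by $y_jv+Z'_j$. With probability $1-o(1)$, this changes at most $\varepsilon N$ rows. Otherwise the adversary does nothing. It never uses $\xi$, and adding $\xi$ to every row produces $X$.

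**The sample mean reveals little.** Given $z$, the events $i\in S$ are independent, with some probabilities $p_i$. Put $V=\sum_ip_i^2/k^2$. Write $\nu$ and $\varphi$ for the densities of $\nu$ and $\mathcal N(0,1/N)$. Bayes' rule gives

$$\mathbf EV\le\frac1d\int_{-\sigma^*}^{\sigma^*}\frac{\nu^2}\varphi+\frac{q^2}M,$$

where the last term is absent in the uniform case.

In the uniform case, the integral is at most $\sup\nu/\varphi=O(\Lambda^{(1-\gamma)^2})=O(\Lambda^{1-4\beta})$. In the Gaussian case, it is at most

$$\int_{|t|\le\sqrt{2\ln\Lambda}}e^{(1-2\alpha)t^2/2}\,dt=O\big(\sqrt{\ln d}\,\Lambda^{1-4\beta}\big),$$

and $q^2\le\Lambda^{-2\alpha}=\Lambda^{-4\beta}$. By Markov's inequality, with probability $1-o(1)$,

$$V\le\frac{\Lambda^{-4\beta}\ln^3d}{\varepsilon^2N}.\tag{9}$$

We condition both hypotheses on (9), which is an event about $z$ alone.

**Low-degree tests fail.** Fix $z$. Then $f$ is a degree-$D$ polynomial in $yv^T+G$, and $G$ is standard Gaussian on the space of matrices with zero column sums. We apply Fact 5.2 with $A=yv^T$ and $a=\varepsilon\rho$. For an independent copy $(y',v')$, we have $\langle A,A'\rangle=\langle y,y'\rangle\langle v,v'\rangle$, and the two factors are independent.

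The first factor equals $4\rho^2(|J\cap J'|-\varepsilon^2N/4)$. Absolute central moments of a hypergeometric variable are at most those of the corresponding binomial [Hoe63, Theorem 4]. The second factor is a sum of independent symmetric terms of magnitude at most $1/k$ and total variance $V$. For $\ell\le D\le\varepsilon^2N$, Bernstein's inequality gives

$$\|\langle y,y'\rangle\|_{L^\ell}=O\big(\rho^2\sqrt{\ell\varepsilon^2N}\big),\qquad\|\langle v,v'\rangle\|_{L^\ell}=O\big(\sqrt{\ell V}+\ell/k\big).$$

Use $\ell!\ge(\ell/e)^\ell$, then (9) and the definition of $\rho$. The $\ell$-th term in Fact 5.2 is at most

$$\Big(O\big(\rho^2\sqrt{\varepsilon^2N}\,(\sqrt V+\sqrt D/k)\big)\Big)^\ell\le\big(O(1/\sqrt{\ln d})\big)^\ell.$$

The sum is $o(1)$, uniformly in $z$. Averaging over $z$ and using $\mathbf E_z\mathbf{Var}_{H_0}(f\mid z)\le\mathbf{Var}_{H_0}f$ completes the proof. ∎

### 5.2 Proof of Theorem 1.5

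We are given a corrupted sample in $\mathbb R^{d_0}$, whose mean $\mu^0$ has unknown support $S$. Split $[d]$ into $d_0$ blocks, each of size at least $d/(2d_0)$. For *every* $i\in[d_0]$, add an independent $\xi_i\sim\nu$ to all entries of column $i$, and place the column at a uniformly random position in block $i$. Fill the other positions with standard Gaussian columns. Run the given algorithm, and return its output on the $d_0$ chosen positions.

We claim that the shifts outside $S$ are undetectable in the clean data. Fix $i\notin S$ and $s=\sqrt N\xi_i$, where $s\ge0$ by symmetry. Put $t=\sqrt{2\ln d}$, so that $t-s\ge\gamma t$. The likelihood ratio of the clean block to a standard Gaussian block is the average, over its columns, of $e^{sw-s^2/2}$. Here $w$ is the column sum divided by $\sqrt N$.

Under the Gaussian law, the terms with $w>t$ contribute mean $\Pr[\mathcal N(s,1)>t]\le d^{-\gamma^2}$. The remaining terms have mean at most one and are bounded by $e^{st-s^2/2}\le d^{1-\gamma^2}$, so their contribution has variance at most $2d_0d^{-\gamma^2}$. The block is thus within total variation distance $O(\sqrt{d_0}\,d^{-\gamma^2/2})$ of a Gaussian block. Summing over blocks gives $O(d^{-\gamma^2/8})=o(1)$.

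Condition on the positions of the columns in $S$, and omit their shifts. The clean matrix is then within distance $o(1)$ of $N$ Gaussian samples whose mean is the embedded $\mu^0$. The corrupted matrix differs from it in at most $\varepsilon N$ rows, and both are independent of $\xi_S$.

The conditional law of the corrupted matrix given the clean one is therefore a valid adversary in Definition 1.1. Restoring $\xi_S$ is exactly Step 3 of that definition. With probability $p-o(1)$, the output is within $r$ of $\mu^0+\xi_S$. Finally, $\|\xi_S\|\le\sigma\sqrt k$. ∎

## 6 Conclusion

Under uniform smoothing, the $k^2$ barrier requires an adversary that knows the nonzero entries of the mean to within $\sigma^*$. Against a slightly less informed adversary, sequential filtering needs only $O(k\log d/\varepsilon^2)$ samples and time linear in the dimension. Our upper bounds require $\varepsilon$ to be small in terms of $\gamma$, and our lower bounds use displaced outliers. It remains open to locate the threshold for large $\varepsilon$, to do so when all outliers are pinned, and to decide whether $N/\ln d$ is optimal in Corollary 1.3.

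## Appendix A: Proof of Lemma 4.3

For a unit vector $v$, the variable $v\cdot g_j$ is a centered $1$-Lipschitz function of $Z_j$. Gaussian concentration gives $\mathbf Ee^{t\,v\cdot g_j}\le e^{t^2/2}$. The coordinates of $g_j$ are independent. Both facts also hold for $Z_j$, so the same arguments cover the unclipped conditions. Each failure probability below tends to zero with $d$.

**Proof of (i).** The bound on $\|\bar g\|_\infty$ fails with probability at most $2/d$. For $s\in\{0,\pm1\}^d$ with at most $K$ nonzero entries,

$$\Pr[s\cdot\bar g>(1+\gamma/4)K\sigma^*]\le\Lambda^{-(1+\gamma/2)K}.$$

Put $x=1/(\Lambda\ln d)\le\min\{1,K/d\}$. The number of such $s$ is at most $x^{-K}(1+2x)^d\le(e^2\Lambda\ln d)^K$. Since $\Lambda\ge d^\gamma$, a union bound applies.

**Proof of (ii).** We have $\mathbf E(v\cdot g_j)^2\le1$. By (3), it is at least $1-2\varepsilon$ for $v$ on moderate coordinates. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of each support. These nets have at most $(9d)^K$ points in total. The resulting uniform deviation is $O(\sqrt{K\ln d/N})=O(\varepsilon L^{3/4})$, which is below $\varepsilon L-2\varepsilon$ for small $\varepsilon$.

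**Proof of (iii) and (iv).** Suppose the $V_j$ are independent and $\Pr[|V_j|>t]\le2e^{-t^2/2}$. Then $\mathbf Ee^{V_j^2/4}\le3$. There are $e^{O(\varepsilon LN)}$ sets $J$ of size at most $5\varepsilon N$. For large $C_0$, Markov's inequality and a union bound give

$$\Pr\Big[\exists J:\ \sum_{j\in J}V_j^2>C_0\varepsilon LN/4\Big]\le e^{-\varepsilon LN}.$$

For (iii), take $V_j=v\cdot g_j$, with $v$ in a $1/2$-net on each support. Passing from the net to the sphere costs a factor of $4$.

For (iv), take $V_j=K^{-1/2}\max_t|\sum_{l\le t}s_lg_{j,i_l}|$. It has the required tail by Doob's inequality, applied to the exponential of the partial sums.

In both cases there are $e^{O(K\ln d)}$ choices. Since $K\ln d\le\varepsilon N$ by (2), a union bound applies.

**Proof of (v).** Since $B-5\ge2\sqrt L$, each $|Z_{ji}|$ exceeds $B-5$ with probability at most $2\varepsilon^2$. A given column therefore violates (v) with probability at most $(2e\varepsilon)^{\varepsilon N}\le d^{-2}$. A union bound over the columns finishes the proof. ∎
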